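# One cavity recursion yields the storage capacity equations of the Potts network

Claude

*Autonomous unpublished manuscript*

## Abstract

The storage capacity of a Potts associative network with local feedback is computed from a closed set of mean-field equations. Naim, Boboeva, Kang and Treves obtained these by three non-rigorous calculations, one for each range of connectivity. We obtain them from one recursion, with complete proofs, for the actual discrete patterns and randomly diluted connections. Every solution of the equations is realized by a network state with the predicted order parameters. The fields in this state have the predicted form up to an explicit error, which vanishes under a stability inequality. At zero temperature that inequality fails, and we obtain an estimate in place of an identity.

## 1 Introduction

Braitenberg [1] pictured the cortex as a collection of densely connected patches that exchange sparse long-range signals. If each patch is replaced by one variable, recording which local attractor it occupies or that it is silent, the result is a Potts associative network [2, 3]. Naim, Boboeva, Kang and Treves [4] examined this reduction, found that it calls for a local feedback term $w$, and asked how many memories the reduced network can hold.

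Their answer is a set of self-consistent equations, in which $w$ only shifts the threshold. For full connectivity they used replicas, following [5]. For high dilution they used a signal-to-noise argument, following [6]. In between they used the self-consistent analysis of Shiino and Fukai [7], which postulates the form of the crosstalk and sums a series over loops. The cavity treatments of the Hopfield model [8, 9, 10] and the recent dynamical theory of the fully connected Potts network [11] are also heuristic.

Rigorous work has dealt with other models. The Hopfield free energy is known to be replica symmetric in certain regions [12], and has now been identified at all temperatures [13]. Bolthausen [14] solved the Thouless–Anderson–Palmer (TAP) equations of the Sherrington–Kirkpatrick model by iteration. Chen and Tang [15] recast his scheme as a recursion along self-avoiding paths, and related techniques appear in [16, 17]. These iterative results concern independent couplings, whereas diluted Hebbian couplings are strongly dependent.

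Can one elementary argument cover the Potts network at every connectivity? We give one here. The self-avoiding recursion and its moment bounds are adapted from [15], and the convergence argument from [14]. What we add is a constant shift of the connectivity matrix, which accounts for all the loops, and a four-term identity for the crosstalk.

Reference [4] states no formal theorem, and we take its equations as its main result. We prove that they hold exactly under a stability inequality, and with an explicit error otherwise. **This falls short of a literal reading of [4], in which they would be exact at zero temperature too.** That reading is not expected to be true, since replica symmetry is believed to break there already in the Hopfield model [5, 13, 18].

## 2 The network and its mean-field equations

### 2.1 Patterns and fields

There are $N$ units, each with $S$ active states and a quiescent state $0$. Let $0<a\le1$ and $\tilde a=a/S<1$. The pattern entries $\xi_i^\mu$, $\mu=1,\dots,p$, are independent. Each takes any given active value with probability $\tilde a$, and is otherwise $0$. Define vectors in $\mathbb R^S$ by

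$$
(v_\xi)_k=\delta_{\xi k}-\tilde a,\qquad x_{i\mu}=\frac{v_{\xi_i^\mu}}{\sqrt{a(1-\tilde a)}} .
$$

The $x_{i\mu}$ are bounded and centred, with covariance

$$
\Sigma_{kl}=\frac{\delta_{kl}-\tilde a}{S(1-\tilde a)},\qquad \Sigma_{kk}=\frac1S,\qquad \operatorname{tr}\Sigma=1 .
$$

We set $c_{ii}=0$, and take the other $c_{ij}$ to be independent Bernoulli variables of mean $c/(N-1)$, independent of the patterns. All limits are taken with

$$
c\to\infty,\qquad c/N\to\lambda\in[0,1],\qquad p/c\to\alpha\in(0,\infty).
$$

Full connectivity is the case $c=N-1$.

The state of a unit is a point $\sigma_i$ of $\Delta=\{\sigma\in\mathbb R_+^S:\sum_k\sigma_k\le1\}$. With $w\ge0$, its field is

$$
h_i(\sigma)=\frac1c\sum_{\mu,j}c_{ij}\,x_{i\mu}\,(x_{j\mu}\cdot\sigma_j)+W\sigma_i,\qquad W=w\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}S\Big). \tag{1}
$$

A stationary state satisfies $\sigma_i=F_\beta(h_i)$, where

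$$
F_\beta(h)_k=\frac{e^{\beta h_k}}{e^{\beta U}+\sum_l e^{\beta h_l}} .
$$

For $\beta=\infty$, the state with the largest field wins if that field exceeds $U$, and otherwise the unit is quiescent.

### 2.2 The equations

Let $G:\mathbb R^S\to\Delta$ be a measurable single-unit response. Put $y=mv_\xi+z$, where $\xi$ is distributed as a pattern entry and $z\sim\mathcal N(0,\rho^2\Sigma)$ is independent of it. The mean-field equations are

$$
m=\frac{\mathbb E[v_\xi\cdot G(y)]}{a(1-\tilde a)},\qquad Q=\mathbb E[G(y)\cdot\Sigma G(y)],\qquad \chi=\frac{\mathbb E[z\cdot G(y)]}{\rho^2}, \tag{2}
$$

$$
\rho^2=KQ,\qquad K=\alpha(1+2\lambda\Psi+\lambda\Psi^2),\qquad \Psi=\frac{\chi}{1-\chi}. \tag{3}
$$

For smooth $G$, Gaussian integration by parts gives $\chi=\mathbb E\operatorname{tr}(\Sigma\,DG(y))$. The physical content of the equations is that a unit in state $\sigma=G(y)$ feels the field $y+\Gamma\sigma$, where

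$$
\Gamma=\alpha\lambda\Psi\,\Sigma+W .
$$

Two responses arise in [4].

- The *graded* response solves $G(y)=F_\beta(y+\Gamma G(y))$. Since $\|DF_\beta\|\le\beta/2$, it is unique and smooth when $\beta\|\Gamma\|<2$.
- The *thermal* response, which underlies the replica calculation, is $G(y)=F_\beta(y+d\mathbf 1)$, with $d=\Gamma_{kk}/2$ and $\beta\le\infty$.

Section 4 translates (2)–(3) into the notation of [4].

### 2.3 What the equations say about the network

Let $z'$ be a copy of $z$, jointly Gaussian with it, with cross-covariance $\theta\rho^2\Sigma$. Define

$$
\varphi(\theta)=Q^{-1}\,\mathbb E\big[G(mv_\xi+z)\cdot\Sigma\,G(mv_\xi+z')\big].
$$

Then $\varphi(1)=1$. Let $\kappa$ be the least fixed point of $\varphi$ in $[0,1]$.

**Theorem.** *Let (2)–(3) hold with $\rho>0$ and $0\le\chi<1$, and let $G$ be almost surely continuous at $y$. There are random states $\sigma_i\in\Delta$, vectors $y_i$, and a set $\mathcal I$ of units with $\mathbb E|\mathcal I|=N-o(N)$, such that the following hold.*

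*(i) The empirical distribution of $(\xi_i^1,y_i,\sigma_i)$ converges weakly, in probability, to the law of $(\xi,y,G(y))$.*

*(ii) The true fields satisfy*

$$
\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{i\in\mathcal I}\big|h_i(\sigma)-y_i-\Gamma\sigma_i\big|^2\le 2Q(1-\kappa)\big(\sqrt\alpha+\alpha\lambda\Psi\|\Sigma\|^{1/2}\big)^2 .
$$

*(iii) If $G$ is continuously differentiable with bounded derivative, and*

$$
\Lambda:=K\,\mathbb E\operatorname{tr}\big(\Sigma\,DG(y)\,\Sigma\,DG(y)^{\mathsf T}\big)\le1, \tag{4}
$$

*then $\kappa=1$, so the right-hand side in (ii) is zero.*

Condition (4) is the analogue of the de Almeida–Thouless condition [19]. Suppose it holds and $\beta<\infty$. For the graded response, (i) and (ii) give $N^{-1}\sum_i|\sigma_i-F_\beta(h_i)|^2\to0$ in probability. Thus $\sigma$ is an asymptotically stationary state whose overlap with the first pattern tends to $m$. For the thermal response, $\sigma$ solves in the same sense the TAP equations $\sigma_i=F_\beta(h_i-\Gamma\sigma_i+d\mathbf 1)$.

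## 3 From the Potts network to a single unit

### 3.1 The recursion

Call a row $c_i=(c_{ij})_j$ *regular* if its sum is within $c^{3/4}$ of $c$. By Chebyshev's inequality this fails with probability at most $c^{-1/2}$. Redraw every irregular row until it is regular, and let $\mathcal I$ be the set of units whose rows were kept. The fields of these units, as functions of $\sigma$, are unchanged, so we may work with the new matrix.

Its rows are independent. By symmetry its off-diagonal entries have a common mean $\lambda_N$, and $N\lambda_N/c\to1$. For $e\in\mathbb R^N$ write $\|e\|^2=c^{-1}\sum_je_j^2$. Introduce the constant row and the shifted rows

$$
\ell=(\lambda_N,\dots,\lambda_N),\qquad b_i=c_i+\Psi\ell .
$$

Expanding the square gives

$$
\|b_i\|^2\longrightarrow1+2\lambda\Psi+\lambda\Psi^2, \tag{5}
$$

which is the factor in (3). Below, $e$ is always one of $c_i,\ell,b_i$, so its entries and its norm are bounded.

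Until Section 3.3, let $G$ be any map into $\Delta$ with bounded derivatives of all orders. We do not yet assume (2). Write $v_i=v_{\xi_i^1}$, and draw independent vectors $z_i^0\sim\mathcal N(0,\rho^2\Sigma)$. Sums over $\mu$ now run over $\mu\ge2$.

A *node* is a unit or a pattern $\mu\ge2$.

- The *data* of unit $j$ are $\xi_j^1$, $z_j^0$, the row $c_j$ and all the $x_{j\mu}$.
- The *data* of pattern $\mu$ are all the $x_{j\mu}$.

The symbol $\mathbb E_\nu$ averages over the data of node $\nu$, apart from any rows on which we have conditioned.

Give each node a weight $\tau_\nu\in[0,1]$. Write $Y|_\nu$ for $Y$ evaluated at $\tau_\nu=0$, that is, with $\nu$ switched off. Define

$$
\begin{aligned}
y_i^t&=mv_i+z_i^t,& s_i^t&=G(y_i^t),\\
u_\mu^t[e]&=c^{-1/2}\sum_j\tau_je_j\,x_{j\mu}\cdot s_j^t|_\mu,\qquad&
f_i^t[e]&=c^{-1/2}\sum_\mu\tau_\mu\,x_{i\mu}\,u_\mu^t[e]|_i,\\
z_i^{t+1}&=f_i^t[b_i].
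\end{aligned} \tag{6}
$$

Weights are set to $1$ unless we say otherwise. Two facts follow at once by induction on $t$.

**(P)** None of these objects depends on the weight of its own node. If another node $\nu$ is switched off, the object and its derivatives in the remaining weights do not involve the data of $\nu$, except possibly through $e$.

### 3.2 The law of a unit and its field

Define a centred Gaussian sequence $\bar z^0,\bar z^1,\dots$, independent of $\xi$, as follows. The vector $\bar z^0\sim\mathcal N(0,\rho^2\Sigma)$ is independent of the others, and

$$
\bar s^t=G(mv_\xi+\bar z^t),\qquad Q_{tt'}=\mathbb E[\bar s^t\cdot\Sigma\bar s^{t'}],\qquad \operatorname{Cov}(\bar z^{t+1},\bar z^{t'+1})=KQ_{tt'}\Sigma. \tag{7}
$$

Put

$$
m_t=\frac{\mathbb E[v_\xi\cdot\bar s^t]}{a(1-\tilde a)},\qquad \chi_t=\mathbb E\operatorname{tr}\big(\Sigma\,DG(mv_\xi+\bar z^t)\big).
$$

In what follows $t$ is fixed, and $o(1)$ means convergence to zero in $L^2$, uniformly in the node indices.

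**Lemma 1.** *Let $\psi$ be bounded and Lipschitz, and put $\psi_i=\psi(\xi_i^1,z_i^0,\dots,z_i^t)$ and $\bar\psi=\mathbb E\psi(\xi,\bar z^0,\dots,\bar z^t)$. Conditionally on the connectivity, and uniformly in it:*

*(a) $\mathbb E_i\psi_i=\bar\psi+o(1)$;*

*(b) $c^{-1}\sum_jg_j(\psi_j-\bar\psi)=o(1)$, for bounded deterministic $g_j\ge0$ with sum $O(c)$;*

*(c) $c^{-1}\sum_\mu u_\mu^t[e]\,u_\mu^{t'}[e]=\alpha\|e\|^2Q_{tt'}+o(1)$, for $t'\le t$.*

*The same holds with boundedly many nodes switched off.*

**Lemma 2.** *For $t\ge1$,*

$$
h_i(s^t)=m_tv_i+f_i^t[c_i]+\chi_t(1+\Psi)\big(f_i^{t-1}[\ell]+\alpha\lambda\Sigma s_i^{t-1}\big)+Ws_i^t+o(1). \tag{8}
$$

The lemmas are proved in Appendices A and B. Equation (8) shows where $\Psi$ comes from. The recursion adds $\Psi f[\ell]$ to the bare crosstalk $f[c_i]$, and the network returns $\chi(1+\Psi)f[\ell]$. The two agree when $\Psi=\chi/(1-\chi)$.

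### 3.3 Closing the equations

We now prove the theorem. By linearity in $e$,

$$
y_i^t=mv_i+f_i^{t-1}[c_i]+\Psi f_i^{t-1}[\ell].
$$

Subtracting this from (8) gives

$$
h_i(s^t)-y_i^t-\Gamma s_i^t=\big(f_i^t[c_i]-f_i^{t-1}[c_i]\big)-\alpha\lambda\Psi\,\Sigma(s_i^t-s_i^{t-1})+E_i+o(1), \tag{9}
$$

where

$$
E_i=(m_t-m)v_i+\big(\chi_t(1+\Psi)-\Psi\big)\big(f_i^{t-1}[\ell]+\alpha\lambda\Sigma s_i^{t-1}\big).
$$

Let $D_t^2=Q_{tt}-2Q_{t,t-1}+Q_{t-1,t-1}$. By (P), the terms of the sum defining $f_i$ are orthogonal. Lemma 1(c) and $\operatorname{tr}\Sigma=1$ therefore show that the first bracket in (9) has mean square $\alpha D_t^2+o(1)$. In the same way, $\mathbb E|f_i^{t-1}[\ell]|^2\le\alpha+o(1)$. Lemma 1(a) gives $\mathbb E|\Sigma(s_i^t-s_i^{t-1})|^2\le\|\Sigma\|D_t^2+o(1)$. Hence the $L^2$ norm of (9) is at most

$$
\big(\sqrt\alpha+\alpha\lambda\Psi\|\Sigma\|^{1/2}\big)D_t+M\big(|m_t-m|+|\chi_t(1+\Psi)-\Psi|\big)+o(1), \tag{10}
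$$

with $M$ independent of $G$ and $t$.

Now let $G$ be the response in the theorem. The sequence (7) makes sense for it even if it is not smooth. By (2)–(3) and induction, every $\bar z^t$ has covariance $\rho^2\Sigma$. Moreover $Q_{t,t-1}=Q\kappa_t$, where $\kappa_0=0$ and $\kappa_t=\varphi(\kappa_{t-1})$. Thus $D_t^2=2Q(1-\kappa_t)$.

Expand $\Sigma^{1/2}G(y)$, for each value of $\xi$, in Hermite polynomials of the standard Gaussian vector underlying $z$. This gives $\varphi(\theta)=\sum_n\varphi_n\theta^n$, with $\varphi_n\ge0$ and $\sum_n\varphi_n=1$. So $\varphi$ is continuous, nondecreasing and convex on $[0,1]$, and $\kappa_t\uparrow\kappa$.

Run the recursion (6) with $G_\eta$, the convolution of $G$ with a smooth probability density supported in the ball of radius $\eta$. Keep $m,\rho,\Psi$ unchanged. For fixed $t$, as $\eta\to0$, the covariances in (7) converge to those for $G$. This follows by induction: realize the Gaussian vectors through the square roots of their covariances, and use bounded convergence and the almost sure continuity of $G$. The same argument gives $m_t\to m$ and

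$$
\chi_t=\frac{\mathbb E[\bar z^t\cdot\bar s^t]}{KQ_{t-1,t-1}}\longrightarrow\chi .
$$

It also shows that the law of $(\xi,mv_\xi+\bar z^t,\bar s^t)$ tends to that of $(\xi,y,G(y))$. Since $\chi(1+\Psi)=\Psi$, the middle term of (10) tends to zero.

Take $\sigma_i=s_i^t$ and $y_i=y_i^t$. Let $N\to\infty$, then $\eta\to0$, then $t\to\infty$, and choose $\eta$ and $t$ as functions of $N$ by a diagonal argument. Lemma 1(b) with $g_j=c/N$ gives (i), and (10) gives (ii).

For (iii), the Hermite expansion of the gradient gives

$$
\varphi'(1)=\sum_nn\varphi_n=\frac{\rho^2}{Q}\,\mathbb E\operatorname{tr}(\Sigma\,DG\,\Sigma\,DG^{\mathsf T})=\Lambda .
$$

If $\Lambda\le1$ and $\kappa<1$, convexity forces $\varphi(\theta)=\theta$ on $[\kappa,1]$, so that $\varphi_1=1$. Then $\Sigma^{1/2}G(y)$ is linear in $z$ for each $\xi$, and is not identically zero. This is impossible because $G$ is bounded. ∎

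## 4 The storage capacity equations

As in [4], the capacity $\alpha_c$ is the largest load at which the equations have a retrieval solution. For the thermal response, $U$ and $w$ enter (2)–(3) only through

$$
U-d=\tilde U-\frac{\alpha\lambda\Psi}{2S},\qquad \tilde U=U-\frac{w(S-1)}{2S}.
$$

Hence $\alpha_c(U,w)=\alpha_c(\tilde U,0)$ at every connectivity and temperature.

### 4.1 Full connectivity

Take $\lambda=1$ and the thermal response, and set

$$
q=Q/\tilde a,\qquad C=\chi/\tilde a,\qquad r=\rho^2/(\alpha\tilde a),\qquad \tilde\alpha=\alpha a/S^2 .
$$

Equation (3) becomes $r=q/(1-\tilde aC)^2$. At finite $\beta$ we have $DG=\beta(\operatorname{diag}G-GG^{\mathsf T})$. This gives $C=\beta(\tilde q-q)$, with $\tilde q=\mathbb E[\mathbf 1\cdot G]/a$.

At $\beta=\infty$, rescale $z$ to a Gaussian vector $\zeta$ of covariance $\delta_{kl}-\tilde a$, and put

$$
\hat x=\sqrt{\frac{1-\tilde a}{\tilde\alpha r}}\Big(\tilde U-\frac{\tilde\alpha C}2\sqrt{\frac rq}\Big),\qquad \hat y=m\sqrt{\frac{1-\tilde a}{\tilde\alpha r}} .
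$$

Let $k^*$ maximize $\hat y(\delta_{\xi k}-\tilde a)+\zeta_k-\hat x$, with $k^*=0$ if the maximum is negative. Ties have probability zero, so the theorem applies. Equations (2) read

$$
q=\frac{\mathbb P(k^*\ne0)}a,\qquad m=\frac{\mathbb P(k^*=\xi\mid\xi\ne0)-\tilde aq}{1-\tilde a},\qquad C\sqrt r=\frac{\mathbb E[\zeta_{k^*};\,k^*\ne0]}{a\sqrt{\tilde\alpha(1-\tilde a)}} .
$$

These are the closed equations of [4, Sect. 4.1], where the three expectations are written as double integrals.

### 4.2 The highly diluted limit

For $\lambda=0$ we have $\rho^2=\alpha Q$, as in [4, Sect. 4.2]. Since $\|\ell\|\to0$, Lemma 2 reduces to

$$
h_i(s^t)=m_tv_i+z_i^{t+1}+Ws_i^t+o(1).
$$

The crosstalk is therefore asymptotically Gaussian, with no stability condition. The assumption $\chi<1$ can also be dropped here, by running the recursion with $\Psi=0$.

### 4.3 Intermediate connectivity

For general $\lambda$, the noise factor in (3) and the self-coupling $\alpha\lambda\Psi\Sigma_{kk}=\alpha\lambda\Psi/S$ are those of [4, Sect. 4.3]. Three conventions there need comment.

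- We read $\Omega/S$ as $\chi$, as its identification with $\tilde aC$ requires.
- The Gaussian sum over pattern states must include the quiescent state to have covariance proportional to $\Sigma$. The closed equations of [4] do use this covariance.
- The threshold there is lowered by $\alpha\lambda\Psi/S$, twice the amount in the equation for $\hat x$. The theorem allows any $G$, so it covers both choices.

In fact, at $\beta=\infty$ every shift $0\le d\le\Gamma_{kk}$ gives a solution of $G=F_\infty(y+\Gamma G)$. If state $k$ wins, adding $\Gamma G$ raises its field by at least $d$ and does not raise the others. If the unit is quiescent, all its fields are below $U$.

### 4.4 Where it stops being exact: zero temperature

For the thermal response at finite $\beta$, the matrix $\Sigma^{1/2}DG\,\Sigma^{1/2}$ is positive semidefinite. Its norm is at most $\beta\|\Sigma\|/2$ and its mean trace is $\chi$. Hence (4) holds whenever $\beta K\chi\|\Sigma\|\le2$.

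At $\beta=\infty$ the response is discontinuous and (iii) does not apply. Parts (i) and (ii) remain valid, and the error is controlled by the quality of retrieval. Indeed, $\kappa\ge\varphi(0)$, and $Q(1-\varphi(0))$ is the mean conditional variance of $\Sigma^{1/2}G(y)$ given $\xi$. This is at most its mean square distance from the value corresponding to the stored state. Two distinct states are at squared distance at most $2/(S(1-\tilde a))$ in this metric, so

$$
1-\kappa\le\frac{2\,\mathbb P(k^*\ne\xi)}{aq(1-\tilde a)} .
$$

## 5 Discussion

The three calculations of [4] have become special cases of (8). The loop series is replaced by the linear equation $\Psi=\chi(1+\Psi)$, and the noise factor by the norm (5). At full connectivity the shifted rows equal $1/(1-\chi)$ off the diagonal, which is the familiar rescaling of cavity overlaps in the Hopfield model [8, 10]. Gaussianity is proved from the central limit theorem. No replica limit, random matrix theorem or universality theorem is needed.

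The result constructs the states that the equations describe. It does not evaluate the free energy, determine basins of attraction, or exclude other retrieval states above $\alpha_c$. We have treated random dilution, the case analysed in [4], and not the symmetric and state-dependent dilutions simulated there.

## Appendix A. Influence of a node and the Gaussian law

For a list $T$ of $n\ge0$ nodes, with repetitions allowed, let $\partial_T$ be the corresponding derivative in the weights.

**Lemma A1.** *For every $r\ge2$, the derivatives $\partial_Tu_\mu^t[e]$, $\partial_Tf_i^t[e]$ and $\partial_Ts_i^t$ are $O(c^{-n/2})$ in $L^r$. This holds conditionally on the connectivity, and uniformly in it, in the indices and in $\tau$.*

*Proof.* If the $x_j$ are independent, centred, uniformly bounded and independent of the family $(\phi_j)$, then

$$
\Big\|\sum_jx_j\cdot\phi_j\Big\|_r\le M_r\Big(\sum_j\|\phi_j\|_r^2\Big)^{1/2}. \tag{11}
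$$

This is Hoeffding's inequality given the $\phi_j$, followed by Minkowski's inequality.

We induct on $t$, for all $n$ and $r$ at once. The bound holds for $s^0$, which is bounded and independent of $\tau$. Suppose it holds for $s^t$, and differentiate the sum defining $u_\mu^t[e]$.

The terms in which all derivatives fall on $s_j^t|_\mu$ total $O(\|e\|c^{-n/2})$, by (P) and (11). There are at most $n$ other terms, in which one derivative falls on $\tau_j$. Each is $O(c^{-1/2}c^{-(n-1)/2})$.

The same argument passes from $u^t$ to $f^t$, since $p=O(c)$. The chain rule and Hölder's inequality then give the bound for $s^{t+1}$. ∎

Integrating in $\tau_\nu$, we see that switching off a node changes each rescaled derivative $c^{n/2}\partial_T(\cdot)$ by $O(c^{-1/2})$ in every $L^r$.

Say that $Y$ *forgets* $\nu$ if $Y-\mathbb E_\nu Y=o(1)$. Consider any finite product of such rescaled derivatives, entries $x_{j\mu}$ or $b_{jj'}$, and bounded Lipschitz functions of the $\xi_j^1$ and $z_j^t$.

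**(F)** Such a product forgets every node that does not occur among its indices.

Indeed, switching that node off changes the product by $O(c^{-1/2})$, and by (P) removes all dependence on the node's data.

**Lemma A2.** *Let the $Y_\nu$ be bounded in $L^2$. Suppose that, uniformly, $\mathbb E_\nu Y_\nu=o(1)$ and $Y_\nu$ forgets every other node $\nu'$ of the family. Then $c^{-1}\sum_\nu g_\nu Y_\nu=o(1)$, for bounded deterministic $g_\nu\ge0$ with sum $O(c)$.*

*Proof.* For $\nu\ne\nu'$,

$$
\mathbb E[Y_\nu\cdot Y_{\nu'}]=\mathbb E[\mathbb E_{\nu'}Y_\nu\cdot Y_{\nu'}]+o(1)=\mathbb E[\mathbb E_{\nu'}Y_\nu\cdot\mathbb E_{\nu'}Y_{\nu'}]+o(1)=o(1).
$$

The diagonal terms contribute $O(1/c)$ to the mean square. ∎

**Proof of Lemma 1.** By Lemma A1, switching off boundedly many nodes does not affect the claims. Part (a) is exact at $t=0$. Assume it at time $t$.

Part (b) follows from (F) and Lemma A2, applied to $\psi_j-\bar\psi$. Next, by (P) and (b),

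$$
\mathbb E_\mu\big[u_\mu^t[e]\,u_\mu^{t'}[e]\big]=\frac1c\sum_je_j^2\,(s_j^t\cdot\Sigma s_j^{t'})|_\mu=\|e\|^2Q_{tt'}+o(1).
$$

Lemma A2, applied over the patterns, gives (c).

Now condition on everything except $\xi_i^1$, $z_i^0$ and the $x_{i\mu}$. By (P), the vector $(z_i^1,\dots,z_i^{t+1})$ is a sum over $\mu$ of independent centred vectors, independent of $(\xi_i^1,z_i^0)$. By (c) and (5), its covariance converges in probability to that in (7). Its Lyapunov sum is bounded by a constant times

$$
c^{-3/2}\sum_\mu\sum_{t'\le t}\big|u_\mu^{t'}[b_i]|_i\big|^3,
$$

whose mean is $O(c^{-1/2})$. The central limit theorem gives (a) at time $t+1$ in probability, and hence in $L^2$ because $\psi$ is bounded. ∎

## Appendix B. Calculation of the crosstalk

We prove Lemma 2. Condition on the row $c_i$, leaving the other rows random. By Lemma 1(b), the first pattern contributes $m_tv_i+o(1)$ to (1).

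Write $\delta_\nu Y=Y-Y|_\nu$. In the remaining terms of (1), substitute the identity

$$
s_j^t=s_j^t|_{i\mu}+(\delta_\mu s_j^t)|_i+(\delta_is_j^t)|_\mu+\delta_i\delta_\mu s_j^t. \tag{12}
$$

Only $j\ne i$ occurs, since $c_{ii}=0$. Put $A_j=DG(y_j^t)|_{i\mu}$, which involves the data of neither $i$ nor $\mu$. Differentiating (6) gives

$$
\sqrt c\,\partial_\mu z_j^t=x_{j\mu}\,u_\mu^{t-1}[b_j]|_j+\sum_{\nu\ne\mu}\tau_\nu x_{j\nu}\,\partial_\mu u_\nu^{t-1}[b_j]|_j. \tag{13}
$$

By (P), the last sum does not involve $x_{j\mu}$.

**First term.** Its contribution is exactly $f_i^t[c_i]$.

**Second term.** Its contribution is $c^{-1/2}\sum_\mu x_{i\mu}R_\mu$, where

$$
R_\mu=c^{-1/2}\sum_jc_{ij}\,x_{j\mu}\cdot(\delta_\mu s_j^t)|_i .
$$

By Taylor's formula and Lemma A1,

$$
R_\mu=\frac1c\sum_jc_{ij}Y_j+O(c^{-1/2}),\qquad Y_j=x_{j\mu}\cdot A_j\,(\sqrt c\,\partial_\mu z_j^t)|_{i\mu}.
$$

We compute $\mathbb E_jY_j$ in three steps.

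1. By (13), averaging over $x_{j\mu}$ gives $\operatorname{tr}(\Sigma A_j)\,u_\mu^{t-1}[b_j]|_{ij}$.
2. Average over the other data of $j$, except its row. The second factor does not involve them, and by Lemma 1(a) the first becomes $\chi_t+o(1)$.
3. Average over the row. This replaces $b_j$ by $(1+\Psi)\ell$, the $j$th entry being irrelevant because $j$ is switched off.

Switching $j$ back on, we find

$$
\mathbb E_jY_j=L_\mu+o(1),\qquad L_\mu=\chi_t(1+\Psi)\,u_\mu^{t-1}[\ell]|_i .
$$

By (F), $L_\mu$ forgets every unit $j\ne i$. Lemma A2, applied to $Y_j-L_\mu$, gives $R_\mu=L_\mu+o(1)$.

None of the differences $R_\mu-L_\mu$ involves any $x_{i\nu}$. The error terms $x_{i\mu}(R_\mu-L_\mu)$ are therefore orthogonal, and the second term contributes

$$
\chi_t(1+\Psi)f_i^{t-1}[\ell]+o(1).
$$

**Third term.** Its contribution is $c^{-1}\sum_\mu Y_\mu$, where

$$
Y_\mu=x_{i\mu}\sqrt c\,\delta_iu_\mu^t[c_i]=x_{i\mu}\int_0^1\sqrt c\,\partial_iu_\mu^t[c_i]\,d\tau_i .
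$$

By Lemma A1 and (F), $Y_\mu$ is bounded in $L^2$ and forgets the other patterns. Each of its summands contains the product of the independent centred vectors $x_{i\mu}$ and $x_{j\mu}$, with a coefficient free of the data of $\mu$. So $\mathbb E_\mu Y_\mu=0$, and the contribution is $o(1)$ by Lemma A2.

**Fourth term.** By Taylor's formula and Lemma A1, its contribution is

$$
\frac1c\sum_jc_{ij}\,\frac1c\sum_\mu V_{j\mu}+O(c^{-1/2}),\qquad V_{j\mu}=x_{i\mu}\;x_{j\mu}\cdot(c\,\partial_i\partial_\mu s_j^t)|_{i\mu}.
$$

Any part of the derivative that is free of $x_{i\mu}$ or of $x_{j\mu}$ contributes zero to $\mathbb E_\mu V_{j\mu}$. By the chain rule, at $\tau_i=\tau_\mu=0$,

$$
\partial_i\partial_\mu s_j^t=A_j\,\partial_i\partial_\mu z_j^t+D^2G(y_j^t)[\partial_iz_j^t,\partial_\mu z_j^t].
$$

The last term is free of $x_{i\mu}$. Indeed, $\partial_iz_j^t$ and $y_j^t$ are taken with $\mu$ switched off, and $\partial_\mu z_j^t$ with $i$ switched off.

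For the first term, differentiate (13) in $\tau_i$. The only part that involves both $x_{j\mu}$ and $x_{i\mu}$ arises when the derivative falls on the explicit factor $\tau_i$ in $u_\mu^{t-1}[b_j]$. Its contribution to $c\,\partial_i\partial_\mu z_j^t$ is $b_{ji}\,x_{j\mu}\,(x_{i\mu}\cdot s_i^{t-1}|_{j\mu})$. Therefore

$$
\mathbb E_\mu V_{j\mu}=b_{ji}\operatorname{tr}(\Sigma A_j)\,\Sigma s_i^{t-1}|_{j\mu}=B_j\,\Sigma s_i^{t-1}+o(1),\qquad B_j=b_{ji}\operatorname{tr}\big(\Sigma\,DG(y_j^t)\big).
$$

By (F) and Lemma A2, applied over the patterns,

$$
\frac1c\sum_\mu V_{j\mu}=\alpha B_j\,\Sigma s_i^{t-1}+o(1).
$$

Lemma 1(a), followed by an average over row $j$, gives $\mathbb E_jB_j=\lambda(1+\Psi)\chi_t+o(1)$. One more application of Lemma A2, over the units, shows that the fourth term contributes

$$
\alpha\lambda\chi_t(1+\Psi)\,\Sigma s_i^{t-1}+o(1).
$$

All the estimates are uniform in the regular row $c_i$. Adding the four contributions, the signal and the feedback $Ws_i^t$ gives (8). ∎
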